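# A Quasipolynomial Converse to Barron's Theorem for Single Hidden Layer Networks with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Barron's theorem gives a Fourier condition under which a single hidden layer network approximates a function of many variables with few hidden units. A converse is proved for standard normal inputs. Let $f$ have $L_2$ norm at most one and a gradient with $L_2$ norm at most $L$, where $L\ge1$. Consider any network with $q$ hidden units, unrestricted weights and arbitrary square integrable activation functions. Its $L_2$ error in approximating $f$ can be matched, to within $\epsilon<1$, by a sum of normalized complex exponentials whose coefficients have absolute sum at most $(2qL/\epsilon)^{C\log 2q}$. The constant $C$ is absolute, so the bound does not involve the input dimension. Real frequencies, and hence Barron's own class, suffice if the error of the new approximation is measured in $L_1$, or if $|f|\le1$ and the output is clipped. For targets whose gradient norms grow at most quasipolynomially with the dimension, the results give two necessary and sufficient conditions for $L_2$ approximation by quasipolynomially many units. One is the condition on exponentials. The other involves only the singular values of the kernel $f((x+y)/\sqrt2)$.

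Key words: Inverse Theorem, Curse of Dimensionality, Projection Pursuit, Fourier Embedding

## 1. Introduction.

The universal approximation theorems of Gallant and White (1988), Cybenko (1989) and others do not say how many hidden units a network needs. Barron (1993), building on arguments of Maurey (Pisier, 1981) and Jones (1992), showed that $q$ units achieve error $O(q^{-1/2})$ on a ball in any dimension, provided the Fourier transform of the target has a finite first absolute moment. Barron (1994) derived the corresponding estimation rates. Sharp approximation exponents for related classes are now known (Siegel and Xu, 2024).

McCaffrey and Gallant (1991) obtained rates for smooth functions by embedding Fourier series in networks with bounded weights. Comparing their rates with Barron's, they asked for a theory that would reflect the ability of a network to choose its projections and would carry no penalty for dimension. Both approaches use a network to imitate a sum of sinusoids with controlled coefficients. This raises the question of whether a single hidden layer has any other way to avoid the penalty. A network might use a special activation function, or enormous weights whose contributions nearly cancel, to approximate functions far from any such sum.

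Existing converse results restrict the network. E, Ma and Wu (2022) assume a uniform bound on the weights. Liu, Mao, Siegel and Xu (2026) and Liu, Mao and Xu (2026) treat powers of the rectified linear unit in fixed dimension, with well separated hidden parameters or with coefficient budgets. DeVore, Hanin and Petrova (2021) and DeVore, Nowak, Parhi and Siegel (2023) discuss the lack of inverse theorems for general networks.

Large weights are a recognized obstacle in high dimensions. Vardi and Shamir (2020) remove them from rectified linear networks, but add layers to do so. The lower bounds of Daniely (2017) assume a bound on the weights. Those of Eldan and Shamir (2016) allow arbitrary weights, but use a specially constructed input distribution.

This paper answers the question for normal inputs and targets with a square integrable gradient, up to a quasipolynomial loss. Any accuracy attained by $q$ units can be nearly attained by a sum of complex exponentials with controlled coefficients. No restriction is placed on the weights, and each unit may have its own square integrable activation function. Conversely, such a sum can be approximated by a network whose size is polynomial in the coefficient bound, the gradient bound and the inverse accuracy. We know of no earlier condition that is both necessary and sufficient in this generality.

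Section 2 defines the approximating classes and states the basic theorem. Section 3 develops the inequality on which it rests and gives a criterion in terms of singular values. Section 4 passes to real frequencies, networks with bounded weights and least squares estimation. Section 5 discusses what remains open. All proofs are in the mathematical appendix.

## 2. Background.

Let $\mu$ be the standard normal distribution on $\mathbb R^d$, and let $X$ and $Y$ be independent with distribution $\mu$. The norm and inner product of complex $L_2(\mu)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The $L_1(\mu)$ norm is $\|\cdot\|_1$, and $|\cdot|$ is Euclidean length. A prime denotes transposition without conjugation. The letter $C$ denotes an absolute constant, not necessarily the same at each occurrence.

For $L\ge1$, let $\mathcal W(L)$ be the set of real, weakly differentiable functions $f$ with

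$$\|f\|\le1,\qquad \int|\nabla f|^2\,d\mu\le L^2 .$$

Let $\mathcal N_q$ be the set of functions

$$g(x)=\sum_{i=1}^q\psi_i(\gamma_i'x),$$

where each $\gamma_i$ is a unit vector and each $\psi_i$ is a real function, square integrable under the univariate standard normal distribution. Slopes, biases and output weights are absorbed in the $\psi_i$. Thus $\mathcal N_q$ contains every $q$ unit logistic, rectified linear or cosine squasher network. It is also the class used in projection pursuit regression (Friedman and Stuetzle, 1981). The approximation error is

$$A_q(f)=\inf_{g\in\mathcal N_q}\|f-g\| .$$

For $\zeta=a+ib\in\mathbb C^d$ define

$$e_\zeta(x)=\exp(\zeta'x-|a|^2),$$

so that $\|e_\zeta\|=1$. Let $\mathcal E_K$ be the set of finite sums $\sum_jc_je_{\zeta_j}$ with $\sum_j|c_j|\le K$, and put

$$B_K(f)=\inf_{h\in\mathcal E_K}\|f-h\| .$$

When $a=0$, $e_\zeta$ is a sinusoid with real frequency $b$. Smallness of $B_K(f)$ is therefore a version of Barron's condition in which frequencies may be complex.

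Finally, define

$$\ell(d)=1+\min\{j\in\mathbb N,\ j\ge1:\ 2^j>dj\}.$$

Then $\ell(d)\le2\log_2d+6$, and $\ell(d)/\log_2d\to1$ as $d\to\infty$. The basic result is the following.

**Theorem 0.** Let $f\in\mathcal W(L)$ and $0<\epsilon<1$.

a. For every integer $q\ge1$,

$$B_K(f)\le A_q(f)+2\epsilon,\qquad\text{where } K=\left(\frac{\sqrt{2q}\,L}{\epsilon^3}\right)^{\ell(\min(q,d))}.$$

b. For every $K\ge1$ and every integer $q\ge4K^2L^2/\epsilon^4$,

$$A_q(f)\le B_K(f)+2\epsilon .\qquad\square$$

Part b is a form of the Maurey–Jones–Barron argument. Part a is the new assertion. It cannot be proved by expanding each hidden unit separately, because the norms of the units are not bounded by the norm of their sum.

## 3. A bound on correlation with exponentials.

We begin with a property of networks that survives cancellation. For $u\in L_2(\mu)$, let

$$Wu(x,y)=u\left(\frac{x+y}{\sqrt2}\right).$$

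The map $W$ is an isometry into $L_2(\mu\times\mu)$. Let $s_1(u)\ge s_2(u)\ge\cdots$ be the singular values of the integral operator on $L_2(\mu)$ with kernel $Wu$. For $R\ge1$ define

$$S_R(u)=\Big\{\sum_{j>R}s_j(u)^2\Big\}^{1/2}.$$

This is the distance from $Wu$ to the kernels of rank at most $R$.

**Lemma 1.** Let $f\in\mathcal W(L)$, $g\in\mathcal N_q$, $0<\epsilon<1$ and $R=2qL^2/\epsilon^2$. There is a real polynomial $v$, depending only on the projection of $x$ onto a subspace of dimension $\min(q,d)$, such that

$$\|v\|\le1,\qquad \|f-v\|\le\|f-g\|+\epsilon,\qquad S_R(v)=0 .$$

In particular, $S_R(f)\le A_q(f)+\epsilon$. □

The ingredients of Lemma 1 are familiar. Donoho and Johnstone (1989) analyze sums of ridge functions by Hermite expansion. The rank bound is a form of the method of partial derivatives (Nisan and Wigderson, 1997).

The difficult direction is to recover exponentials from low rank. For the uniform distribution on a torus this would be immediate, since the singular values of $u(x+y)$ are the moduli of the Fourier coefficients of $u$. The normal distribution is not translation invariant, and a direct comparison with an invariant measure loses a factor exponential in $d$.

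To avoid that loss, define

$$M(u)=\sup_{\zeta\in\mathbb C^d}|\langle u,e_\zeta\rangle|,\qquad U(u)=\Big\{\sum_js_j(u)^4\Big\}^{1/4},$$

and introduce the normalized self-convolution

$$Du(x)=E\left[u\left(\frac{x+Y}{\sqrt2}\right)u\left(\frac{x-Y}{\sqrt2}\right)\right].$$

Since $We_\zeta$ has rank one, $M(u)\le s_1(u)\le U(u)\le\|u\|$.

**Lemma 2.** For every $u\in L_2(\mu)$, $\|Du\|=U(u)^2$. □

The norm $U$ is a Gaussian analogue of the second uniformity norm of Gowers (2001). A version of Lemma 2 is known in quantum optics (Lupu-Gladstein et al., 2024). The next lemma is the main step. In it, $D^j$ denotes the $j$th iterate of $D$.

**Lemma 3.** Let $u\in L_2(\mu)$ be nonzero, and put $a_j=\|D^ju\|^{1/2^j}$. Then each $a_j$ is positive, and

$$a_{j+1}^2\le a_ja_{j+2},\qquad j=0,1,2,\ldots\qquad\square$$

The $a_j$ are normalized $L_p$ norms of the Bargmann transform of $u$, with $p=2^{j+1}$. They are known to be nonincreasing (Carlen, 1991). Lemma 3 says that no later step reduces them by a greater factor than the first step does. After about $\log_2d$ steps, $p$ is so large that comparison with the supremum $M(u)$ costs little.

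**Theorem 1.** For every $u\in L_2(\mu)$,

$$U(u)^{\ell(d)}\le\sqrt2\,M(u)\,\|u\|^{\ell(d)-1}.\qquad\square$$

Applying Theorem 1 to the residual of a best approximation by exponentials gives the next result. It requires no smoothness.

**Theorem 2.** Let $\|f\|\le1$, $R\ge1$ and $0<\epsilon<1$. Then

$$B_K(f)\le S_R(f)+\epsilon,\qquad\text{where }K=(\sqrt R/\epsilon^2)^{\ell(d)}.\qquad\square$$

Theorem 0a follows from Lemma 1 and Theorem 2. Together with Theorem 0b, these results compare each of the errors $A_q$, $B_K$ and $S_R$ with the other two. Call a sequence quasipolynomial if its $d$th term is at most $\exp\{c(1+\log d)^c\}$ for some $c$.

**Corollary 1.** For each $d$, let $f_d\in\mathcal W(L_d)$ be a function on $\mathbb R^d$, with $L_d$ quasipolynomial. The following are equivalent.

i. For each $\epsilon>0$ there is a quasipolynomial sequence $q_d$ with $A_{q_d}(f_d)\le\epsilon$ for all $d$.

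ii. For each $\epsilon>0$ there is a quasipolynomial sequence $K_d$ with $B_{K_d}(f_d)\le\epsilon$ for all $d$.

iii. For each $\epsilon>0$ there is a quasipolynomial sequence $R_d$ with $S_{R_d}(f_d)\le\epsilon$ for all $d$. □

Condition iii refers to a single linear operator and involves no optimization over directions, frequencies or activation functions.

The logarithmic order of the exponents in Theorems 1 and 2 cannot be improved.

**Theorem 3.** Let $d=k^2$, regard $x$ as a $k\times k$ matrix, and let $f(x)=\det(x)/\sqrt{k!}$. Then $f\in\mathcal W(\sqrt k)$, $\|f\|=1$, and

$$S_{4^k}(f)=0,\qquad U(f)\ge2^{-k/2},\qquad M(f)\le k^{-k/2}.$$

With $R=4^k$, the inequality $B_K(f)\le1/2$ requires $K\ge\frac12R^{(\log_2d)/8}$. □

## 4. Real Frequencies and Estimation Error.

Complex frequencies cannot simply be omitted from Theorem 0a. Let $f=e_a$ with $a$ real and $|a|=L$. Then $f\in\mathcal W(L)\cap\mathcal N_1$ and $\|f\|_1=e^{-L^2/2}$. If $h$ is real and $\|f-h\|\le1/2$, then $\langle f,h\rangle\ge1/2$, so $\sup|h|\ge\frac12e^{L^2/2}$. This obstruction comes from large values on events of small probability. It disappears when the error is measured in $L_1$, or when the target is bounded and the output is clipped.

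Define the Barron norm

$$V(h)=\inf\Big\{\int(1+|\omega|)\,d|\nu|(\omega):\ h(x)=\int e^{i\omega'x}\,d\nu(\omega)\Big\},$$

where $\nu$ ranges over complex measures on $\mathbb R^d$.

Let $\psi$ be the cosine squasher. It equals $(1+\sin t)/2$ for $|t|\le\pi/2$, zero to the left of this interval and one to the right. Let $\Lambda(\Delta)$ be the set of networks

$$g(x)=\beta_0+\sum_{i=1}^{J}\beta_i\psi(\gamma_i'x+\gamma_{0i})$$

with $J\le\Delta$, $\sum_{i=0}^J|\beta_i|\le\Delta$, and all $|\gamma_i|,|\gamma_{0i}|\le\Delta$. This is a sieve of the type used by McCaffrey and Gallant (1991). Write $[g]=\max\{-1,\min(g,1)\}$ for the clipped output.

**Theorem 4.** There is an absolute constant $C_0$ with the following property. Let $f\in\mathcal W(L)$, $q\ge1$, $0<\epsilon<1$ and

$$\Delta=(2qL/\epsilon)^{C_0\log(2\min(q,d))}.$$

Then there are a real function $h$ with $V(h)\le\Delta$ and a network $g\in\Lambda(\Delta)$ for which the following hold.

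a. Both $\|f-h\|_1$ and $\|f-g\|_1$ are at most $A_q(f)+\epsilon$.

b. If $|f|\le1$, both $\|f-[h]\|$ and $\|f-[g]\|$ are at most $A_q(f)+\epsilon$.

c. If $|f|\le1$ and $A_q(f)^2\le\|f\|^2-\epsilon$, then

$$\sup_{\omega\in\mathbb R^d}\big|E f(X)e^{i\omega'X}\big|\ge1/\Delta .\qquad\square$$

Parts a and b reverse the usual embedding. An arbitrary network is replaced by a Fourier integral, and that integral by a network with bounded weights. They also transfer lower bounds. If an $L_1$ error of $2\epsilon$ cannot be attained in $\Lambda(\Delta_1)$, then $A_q(f)\le\epsilon$ forces

$$\log(2qL/\epsilon)\ge\frac{\log\Delta_1}{C_0\log2d}.$$

Part c says that if any small network improves appreciably on the zero predictor of a bounded target, then a single sinusoid has a correlation with the target that is at worst quasipolynomially small.

It follows that least squares over the bounded sieve competes with every activation function at once.

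**Corollary 2.** Let $(y_t,x_t)$, $t=1,\ldots,n$, be independent and identically distributed, with $x_t$ distributed as $\mu$ and $|y_t|\le1$. Suppose that $f(x)=E(y_t\mid x_t=x)$ belongs to $\mathcal W(L)$. Let $q$, $\epsilon$ and $\Delta$ be as in Theorem 4, and let $\hat g_n$ be a measurable minimizer of $\sum_t(y_t-[g(x_t)])^2$ over $\Lambda(\Delta)$. Then

$$E\|f-[\hat g_n]\|^2\le\{A_q(f)+\epsilon\}^2+C\left\{\frac{\Delta d\log(\Delta dn)}{n}\right\}^{1/2}.\qquad\square$$

For fixed $q$, $L$ and $\epsilon$, the required sample size grows no faster than $d\log d$. We do not claim that the dependence on the other quantities is optimal.

## 5. Summary and Directions for Further Research.

For normal inputs and targets of controlled smoothness, three measures of complexity agree up to quasipolynomial losses and an additive change in accuracy. They are the number of hidden units, the absolute sum of the coefficients in an approximation by exponentials, and the approximate rank of $Wf$. Within these tolerances, unbounded weights and a free choice of activation functions give a single hidden layer no way around the curse of dimensionality beyond the mechanism identified by Maurey, Jones and Barron.

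It remains open whether the exponent in Theorem 0a can be made constant. Theorem 3 shows that low rank alone cannot give such a bound. A constant exponent would also have a consequence in algebraic complexity. If the $k\times k$ determinant is a sum of $w$ $k$th powers of complex linear forms, then it belongs to $\mathcal N_{(k+1)w}$, by the bivariate argument in the proof of Theorem 0b. Theorem 3 would then force $w\ge k^{ck}$ for some $c>0$ and all large $k$. The lower bounds known to us are of order $4^k$, up to polynomial factors (Derksen and Teitler, 2015).

A second problem is to treat other input distributions, including the bounded designs of McCaffrey and Gallant, which are not covered here. Normality is used in both Lemma 1 and Theorem 1. Finally, these results concern the existence and estimation of approximations. They do not provide an efficient method for finding the frequencies.

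## Mathematical Appendix.

We use the following standard facts about Hermite expansions (Bargmann, 1961; Janson, 1997).

Let $P_m$ be the orthogonal projection onto the polynomials of degree at most $m$, and let $u_k=(P_k-P_{k-1})u$, with $P_{-1}=0$. Then $u=\sum_ku_k$ and $\int|\nabla u|^2d\mu=\sum_kk\|u_k\|^2$. If $u$ depends only on the projection of $x$ onto a subspace, so does $P_mu$. Consequently, if $f\in\mathcal W(L)$, $0<\epsilon<1$ and $m=\lfloor L^2/\epsilon^2\rfloor$, then

$$\|f-P_mf\|\le\frac{L}{\sqrt{m+1}}\le\epsilon,\qquad m+1\le\frac{2L^2}{\epsilon^2}.\tag{A.1}$$

For $z\in\mathbb C^d$ let $\kappa_z(x)=\exp(z'x-z'z/2)$. Then $e^{-|z|^2/2}\kappa_z$ equals $e_z$ times a constant of modulus one. The Bargmann transform $F(z)=E\,u(X)\kappa_z(X)$ of $u\in L_2(\mu)$ is entire, and

$$\|u\|^2=\pi^{-d}\int_{\mathbb C^d}|F(z)|^2e^{-|z|^2}dz,\qquad M(u)=\sup_z|F(z)|e^{-|z|^2/2}.\tag{A.2}$$

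Here $dz$ is Lebesgue measure on $\mathbb R^{2d}$. Finally, for $0<\rho<1$, the contraction $O_\rho u=\sum_k\rho^ku_k$ satisfies $O_\rho\kappa_z=\kappa_{\rho z}$.

We also use Maurey's sampling argument. If $h$ is the mean of a random element of a Hilbert space whose norm is at most $K$, then the average of $J$ independent copies has mean squared distance at most $K^2/J$ from $h$. Some realization of the average is therefore within $K/\sqrt J$ of $h$.

The proof of Theorem 0 uses Lemma 1 and Theorem 2, which are proved below without reference to it.

**Proof of Theorem 0.**

a. Let $g\in\mathcal N_q$, and take $v$ and $R$ from Lemma 1. In orthonormal coordinates, $v$ is a function of $r=\min(q,d)$ independent standard normal variables. Regarding it as a function on $\mathbb R^r$ does not change its norm or its nonzero singular values. Each $e_\zeta$ in these $r$ coordinates is also a normalized exponential on $\mathbb R^d$.

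Theorem 2 in dimension $r$ therefore gives $B_K(v)\le\epsilon$ for

$$K=(\sqrt R/\epsilon^2)^{\ell(r)}=(\sqrt{2q}\,L/\epsilon^3)^{\ell(r)}.$$

Hence $B_K(f)\le\|f-v\|+\epsilon\le\|f-g\|+2\epsilon$. Take the infimum over $g$.

b. Let $h=\sum_jc_je_{\zeta_j}\in\mathcal E_K$. Sample its terms with probabilities proportional to $|c_j|$. This gives a sum $h^*$ of at most $J=\lceil K^2/\epsilon^2\rceil$ exponentials with $\|h-h^*\|\le\epsilon$. Take $m$ as in (A.1), and put $g=P_m\operatorname{Re}h^*$. Since $f$ is real,

$$\|f-g\|\le\|f-P_mf\|+\|f-h^*\|\le\|f-h\|+2\epsilon .$$

Each exponential depends on at most two real linear forms. Thus $g$ is a sum of at most $J$ polynomials, each of degree at most $m$ in two linear forms $s,t$. For each $k\le m$, the powers $(s+jt)^k$, $j=0,\ldots,m$, span the homogeneous polynomials of degree $k$ in $s,t$, by Vandermonde's determinant. Each of the $J$ polynomials therefore belongs to $\mathcal N_{m+1}$. Since $J(m+1)\le4K^2L^2/\epsilon^4$, we have $g\in\mathcal N_q$. Take the infimum over $h$. □

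**Proof of Lemma 1.** Write $g=\sum_i\psi_i(\gamma_i'x)$, and take $m$ as in (A.1). Let $\mathcal V$ be the real span of the functions $(\gamma_i'x)^k$, $1\le i\le q$, $0\le k\le m$. Then $P_mg\in\mathcal V$. Let $v$ be the orthogonal projection of $f$ onto $\mathcal V$. It satisfies $\|v\|\le1$ and

$$\|f-v\|\le\|f-P_mg\|\le\epsilon+\|f-g\| .$$

The $\gamma_i$ lie in a subspace of dimension $\min(q,d)$, and $v$ depends only on the projection onto that subspace.

If $p$ is a polynomial of degree at most $m$, then $p((s+t)/\sqrt2)=\sum_{k=0}^ms^kp_k(t)$ for some polynomials $p_k$. Setting $s=\gamma_i'x$ and $t=\gamma_i'y$ shows that $Wv$ has rank at most $q(m+1)\le R$. Thus $S_R(v)=0$. Also $S_R(f)\le\|Wf-Wv\|=\|f-v\|$, which gives the last assertion. □

**Proof of Lemma 2.** Let $X_1,X_2,Y_1,Y_2$ be independent with distribution $\mu$. The usual trace formula for a Hilbert–Schmidt kernel gives

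$$U(u)^4=E\Big[Wu(X_1,Y_1)\,Wu(X_2,Y_2)\,\overline{Wu(X_1,Y_2)\,Wu(X_2,Y_1)}\Big].$$

The integrand is integrable by the Cauchy–Schwarz inequality. The vectors

$$Z_0=\frac{X_1+Y_1+X_2+Y_2}{2},\quad Z_1=\frac{X_1+Y_1-X_2-Y_2}{2},\quad Z_2=\frac{X_1+Y_2-X_2-Y_1}{2}$$

are independent and standard normal. In these variables the integrand is

$$u\left(\frac{Z_0+Z_1}{\sqrt2}\right)u\left(\frac{Z_0-Z_1}{\sqrt2}\right)\overline{u\left(\frac{Z_0+Z_2}{\sqrt2}\right)u\left(\frac{Z_0-Z_2}{\sqrt2}\right)} .$$

Its conditional expectation given $Z_0$ is $|Du(Z_0)|^2$. Hence $U(u)^4=\|Du\|^2$. □

**Proof of Lemma 3.** The vectors $(X+Y)/\sqrt2$ and $(X-Y)/\sqrt2$ are independent and standard normal. Therefore

$$Du\left(\frac{X+Y}{\sqrt2}\right)=E\{u(X)u(Y)\mid X+Y\}.\tag{A.3}$$

Also $\kappa_z((x+y)/\sqrt2)=\kappa_{z/\sqrt2}(x)\,\kappa_{z/\sqrt2}(y)$. Thus, if $u$ has Bargmann transform $F$, then $Du$ has transform $F(z/\sqrt2)^2$. By induction,

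$$D^ju\ \text{ has transform }\ F(z/\sqrt k)^k,\qquad k=2^j.\tag{A.4}$$

In particular, $D^ju\ne0$.

By (A.3) and the variational definition of the largest singular value,

$$\|Du\|^2=E\Big[W(Du)(X,Y)\,\overline{u(X)u(Y)}\Big]\le s_1(Du)\,\|u\|^2 .$$

Lemma 2, applied to $Du$, gives $s_1(Du)\le U(Du)=\|D^2u\|^{1/2}$. Hence

$$\|Du\|^4\le\|D^2u\|\,\|u\|^4 .$$

Replace $u$ by $D^ju$ and raise both sides to the power $2^{-(j+2)}$. The result is $a_{j+1}^2\le a_{j+2}a_j$. □

**Proof of Theorem 1.** By homogeneity we may assume $\|u\|=1$. Then $a_0=1$, and $a_1=U(u)\le1$ by Lemma 2. By Lemma 3 the ratios $a_{j+1}/a_j$ are nondecreasing. Therefore $a_j\ge U(u)^j$ for every $j$.

Let $j=\ell(d)-1$ and $k=2^j$, so that $k-1\ge dj$. By (A.2), (A.4) and a change of variables,

$$U(u)^{2kj}\le\|D^ju\|^2=k^d\pi^{-d}\int\big\{|F(z)|^2e^{-|z|^2}\big\}^k\,dz\le k^dM(u)^{2k-2}.$$

Taking the root of order $2k-2$ gives

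$$U(u)^{jk/(k-1)}\le2^{dj/(2k-2)}M(u)\le\sqrt2\,M(u).$$

The result follows because $jk/(k-1)\le j+1=\ell(d)$ and $U(u)\le1$. □

**Proof of Theorem 2.** Let $h$ be the point nearest to $f$ in the closure of the convex set $\mathcal E_K$, and put $u=f-h$. Then $\|u\|=B_K(f)$. The characterization of the nearest point gives $\operatorname{Re}\langle u,\tilde h\rangle\le\operatorname{Re}\langle u,h\rangle$ for every $\tilde h\in\mathcal E_K$. Taking the supremum over $\tilde h$,

$$0\le KM(u)\le\operatorname{Re}\langle u,h\rangle .\tag{A.5}$$

Since

$$1\ge\|f\|^2=\|u\|^2+\|h\|^2+2\operatorname{Re}\langle u,h\rangle,$$

we have $\|u\|\le1$ and $M(u)\le1/(2K)$. Theorem 1 now gives

$$s_1(u)\le U(u)\le K^{-1/\ell(d)}=\epsilon^2/\sqrt R .$$

Split the singular value expansion of $Wf$ into the terms with $j\le R$ and the remainder. The remainder has norm $S_R(f)$, and $\sum_{j\le R}s_j(f)\le\sqrt R$. Using (A.5) again,

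$$\begin{aligned}\|u\|^2&\le\operatorname{Re}\langle u,f\rangle=\operatorname{Re}\langle Wu,Wf\rangle\\&\le s_1(u)\sum_{j\le R}s_j(f)+\|u\|S_R(f)\\&\le\epsilon^2+\|u\|S_R(f).\end{aligned}$$

It follows that $\|u\|\le S_R(f)+\epsilon$. □

**Proof of Corollary 1.** Quasipolynomial sequences with terms at least one are closed under products and under raising to the power $\ell(d)$. Hence i implies iii by Lemma 1, iii implies ii by Theorem 2, and ii implies i by Theorem 0b. In each case apply the hypothesis and the cited result with $\epsilon/3$ in place of $\epsilon$, taking $\epsilon<1$ without loss of generality. □

**Proof of Theorem 3.** The determinant is a signed sum of $k!$ distinct multilinear monomials of degree $k$. These are orthonormal Hermite polynomials. Thus $\|f\|=1$, $\int|\nabla f|^2d\mu=k$, and the Bargmann transform of $f$ is $\det(z)/\sqrt{k!}$.

If $\sigma_1,\ldots,\sigma_k$ are the singular values of the matrix $z$, then

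$$|\det z|^2e^{-|z|^2}=\prod_{i=1}^k\sigma_i^2e^{-\sigma_i^2}\le e^{-k}.$$

By (A.2), $M(f)^2\le1/(e^kk!)\le k^{-k}$.

Laplace expansion writes $\det(x+y)$ as a signed sum of products of a minor of $x$ with the complementary minor of $y$. There are $\sum_j\binom kj^2\le4^k$ such products, so $S_{4^k}(f)=0$. The Cauchy–Schwarz inequality gives $1=\sum_js_j(f)^2\le2^kU(f)^2$.

Finally, every $h\in\mathcal E_K$ satisfies $\|f-h\|\ge|\langle f,f-h\rangle|\ge1-KM(f)$. Thus $B_K(f)\le1/2$ requires $K\ge\frac12k^{k/2}=\frac12R^{(\log_2d)/8}$. □

The third step of the next proof uses the embedding of Gallant and White (1988).

**Proof of Theorem 4.** Put $\delta=\epsilon/20$, and let $K$ be the constant of Theorem 0a with $\delta$ in place of $\epsilon$. Choose $h_0\in\mathcal E_K$ with $\|f-h_0\|\le A_q(f)+3\delta$. We may take $h_0$ real, since $\mathcal E_K$ is convex and closed under conjugation.

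*Step 1: damping high frequencies.* Let $\rho=1-\delta^2/L^2$ and $h_1=O_\rho h_0$. Since $(1-\rho^k)^2\le k(1-\rho)$, we have $\|f-O_\rho f\|\le\delta$. Hence

$$\|f-h_1\|\le A_q(f)+4\delta .\tag{A.6}$$

The function $O_\rho e_\zeta$ is $e_{\rho\zeta}$ times a constant of modulus

$$\exp\{-(1-\rho^2)|\zeta|^2/2\}\le\exp\{-\delta^2|\zeta|^2/(2L^2)\}.$$

The product of this modulus with $|\zeta|$ is at most $L/\delta$. Thus $h_1=\sum_jc_je_{\zeta_j}$, with

$$\sum_j|c_j|\le K,\qquad\sum_j|c_j|(1+|\zeta_j|)\le2KL/\delta .\tag{A.7}$$

*Step 2: passing to real frequencies.* Let $\eta=\delta^2/K$, and define $\tau>0$ by $2e^{-\tau^2/2}=\eta^2$. Choose a smooth function $\chi$ with values in $[0,1]$, equal to one on $[-\tau,\tau]$ and zero outside $[-\tau-1,\tau+1]$. Its first two derivatives may be taken bounded by $C$.

Write $\zeta=\alpha w+ib$, with $\alpha\ge0$ and $w$ a real unit vector. Then $e_\zeta(x)=\phi(w'x)e^{ib'x}$, where

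$$\phi(t)=e^{\alpha t-\alpha^2}=e^{t^2/4}e^{-(\alpha-t/2)^2}.$$

Put $\tilde e_\zeta(x)=\chi(w'x)e_\zeta(x)$. By the Cauchy–Schwarz inequality,

$$\|e_\zeta-\tilde e_\zeta\|_1\le\Pr(|w'X|>\tau)^{1/2}\le\eta .$$

The derivative of $\phi$ of order $r\le2$ equals $\alpha^r\phi(t)$, which is at most $C(1+|t|)^2e^{t^2/4}$, uniformly in $\alpha$. The norm of $\chi\phi$ in the Sobolev space $H^2(\mathbb R)$ is therefore at most

$$C(1+\tau)^{5/2}e^{(\tau+1)^2/4}\le Ce^{\tau^2/2}\le C\eta^{-2}.$$

By the Cauchy–Schwarz inequality and Plancherel's theorem, $\int(1+|\xi|)|\widehat{\chi\phi}(\xi)|\,d\xi\le C\eta^{-2}$. Fourier inversion represents $\tilde e_\zeta$ using the real frequencies $\xi w+b$. Hence $V(\tilde e_\zeta)\le C(1+|b|)\eta^{-2}$.

Let $h=\operatorname{Re}\sum_jc_j\tilde e_{\zeta_j}$. By (A.7),

$$\|h_1-h\|_1\le\delta^2,\qquad V(h)<V_0:=CK^3L/\delta^5,\tag{A.8}$$

where we may assume $V_0\ge1$.

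*Step 3: embedding in a network.* Since $h$ is real, it has a representation

$$h(x)=\int\cos\{\omega'x+\theta(\omega)\}\,d|\nu|(\omega),\qquad|\theta|\le\pi,\quad\int(1+|\omega|)\,d|\nu|\le V_0 .$$

Discarding the frequencies with $|\omega|>V_0/\delta^2$ changes $h$ by at most $\delta^2$ at every point. Sample $J=\lceil V_0^2/\delta^4\rceil$ terms from the remaining integral. This gives

$$h_2(x)=\sum_{j=1}^J\lambda_j\cos(\omega_j'x+\theta_j),$$

with $\sum_j|\lambda_j|\le V_0$, $|\omega_j|\le V_0/\delta^2$, $|\theta_j|\le\pi$ and $\|h-h_2\|_1\le2\delta^2$.

For a positive integer $H$, the function

$$\varphi_H(t)=(-1)^H+\sum_{r=-H}^{H-1}2(-1)^{r+1}\psi(t-r\pi-\pi/2)$$

equals $\cos t$ for $|t|\le H\pi$ and equals $(-1)^H$ elsewhere. Let $g$ be obtained from $h_2$ by replacing each cosine with $\varphi_H$, where $H=\lceil3V_0^2/\delta^4\rceil$. Markov's inequality gives

$$\|h_2-g\|_1\le2V_0\,\frac{V_0/\delta^2+\pi}{H\pi}\le\delta^2 .$$

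The network $g$ has $2HJ$ units. Its output weights have absolute sum at most $(4H+1)V_0$, its input vectors have length at most $V_0/\delta^2$, and its biases are at most $(H+1)\pi$ in absolute value. These quantities, and also $5V_0/\epsilon$, are bounded by a fixed power of $KL/\delta$. They are therefore at most $\Delta$ when $C_0$ is a sufficiently large absolute constant. Thus $g\in\Lambda(\Delta)$ and $V(h)\le\Delta$.

*Step 4: the three conclusions.* Let $v$ be either $h$ or $g$. Then $\|h_1-v\|_1\le4\delta^2$. Part a follows from (A.6), because $4\delta+4\delta^2\le\epsilon$.

Suppose now that $|f|\le1$. Clipping is a contraction with values in $[-1,1]$. Hence

$$\|f-[h_1]\|\le\|f-h_1\|,\qquad\|[h_1]-[v]\|^2\le2\|h_1-v\|_1\le8\delta^2 .$$

It follows that $\|f-[v]\|\le A_q(f)+7\delta$, which proves part b.

Under the hypothesis of part c, (A.6) and the bound $A_q(f)\le1$ give

$$2\langle f,h_1\rangle\ge\|f\|^2-\|f-h_1\|^2\ge\epsilon-8\delta-16\delta^2\ge\epsilon/2 .$$

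By (A.8), $\langle f,h\rangle\ge\epsilon/4-\delta^2\ge\epsilon/5$. On the other hand, $\langle f,h\rangle\le V_0\sup_\omega|Ef(X)e^{i\omega'X}|$. Part c follows because $5V_0/\epsilon\le\Delta$. □

**Proof of Corollary 2.** By allowing zero output weights, parametrize $\Lambda(\Delta)$ with exactly $\lfloor\Delta\rfloor$ units. The parameter set is a compact subset of $[-\Delta,\Delta]^p$, with $p\le4\Delta d$.

If two admissible parameter vectors differ by at most $\eta$ in each coordinate, their outputs at $x$ differ by at most $3\Delta\eta(1+\sum_j|x_j|)$. The loss $(y-[g(x)])^2$ lies in $[0,4]$ and changes by at most four times this amount.

Take $\eta=1/(\Delta dn)$. The parameter set contains an $\eta$-net, in the maximum norm, with at most $(2\Delta/\eta+1)^p$ points. Apply Hoeffding's maximal inequality on this net, and use $E\sum_j|X_j|\le d$ to bound the discretization error. This gives

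$$E\sup_{g\in\Lambda(\Delta)}\Big|\frac1n\sum_{t=1}^n(y_t-[g(x_t)])^2-E(y_1-[g(x_1)])^2\Big|\le C\left\{\frac{\Delta d\log(\Delta dn)}{n}\right\}^{1/2}.$$

For each fixed $g$,

$$E(y_1-[g(x_1)])^2=\|f-[g]\|^2+E\{y_1-f(x_1)\}^2 .$$

Therefore $E\|f-[\hat g_n]\|^2$ exceeds $\inf_{g\in\Lambda(\Delta)}\|f-[g]\|^2$ by at most twice the preceding bound. Theorem 4b bounds this infimum by $\{A_q(f)+\epsilon\}^2$. □
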